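\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Qn}{\hat{\mathbb{Q}}_n}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calC}{\mathcal{C}}

\title{\bf The Price of Betting on Bets:\\ Optimal Growth and Rejection Times\\ in Tests for Stochastic Dominance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
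How fast can evidence against \emph{stochastic dominance (SD)} accumulate when nothing is known about the two prospects or their dependence? Arnold, Choe, Scarsini and Tsetlin constructed e-processes for this problem that grow at some positive exponential rate, under a condition on their mixture weights. General theory identifies the best rate as the Kullback--Leibler distance $I$ to the null. We determine the cost of learning to bet at that rate. A tuning-free e-process, which bets with a fitted utility function, has expected log-wealth at least $tI-Ct^{1/3}$ under every joint distribution, with $C$ universal. No e-process improves the order $t^{1/3}$. With $L=\log(1/\alpha)$, the expected rejection time is at most $L/I+C(L^{1/3}I^{-4/3}+I^{-3/2})$, and the correction is minimax optimal in order for small $\alpha$ with $L\ge I^{-1/2}$. These results hold for SD of every order. Finally, for first-order SD at a fixed level, we show that the minimax expected rejection time is $I^{-3/2}(\log(1/I))^{-3+o(1)}$ as $I\to0$.
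\end{abstract}

\section{Introduction}\label{sec:intro}

A decision maker (DM) who observes paired outcomes $(X_t,Y_t)$ may wish to stop as soon as the data show that $Y$ has an upside over $X$. Arnold, Choe, Scarsini and Tsetlin \cite{ACST}, henceforth ACST, cast this as a sequential test of \emph{first-order stochastic dominance (FSD)}:
\[
\calH_0: Y\preceq_1 X\qquad\text{vs.}\qquad \calH_1: Y\npreceq_1 X .
\]
Their e-process estimates the \emph{growth-rate optimal (GRO)} bet at each threshold and averages these bets with predictable weights. Their main result (Theorem~2) assumes that the weights eventually keep a fixed mass on thresholds where dominance fails by a fixed margin. It concludes that $\liminf_t t^{-1}\log E_t>0$ almost surely.

This does not say how large the rate is, or how long the DM must wait. Under an alternative $\Q$, the best possible rate is $I(\Q)=\inf_{\P\in\calH_0}\KL(\Q\|\P)$. We will see that averaging threshold-wise GRO bets can miss it by an arbitrarily large factor, whatever the weights. Recent general constructions attain such rates in the limit \cite{RRb,Ra,DS}, but those guarantees do not say how much data is needed before the limit applies.

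We let the DM fit a whole utility function to the past data and bet with it. Writing $I=I(\Q)$ and $L=\log(1/\alpha)$, the resulting e-process is
\begin{enumerate}[(a)]
\item \textbf{Log-optimal, without conditions:} it grows at rate exactly $I$ under every alternative, and it has no tuning parameters;
\item \textbf{Minimax in regret:} its expected log-wealth is within $Ct^{1/3}$ of $tI$, uniformly over all marginals and all forms of dependence, and no e-process does better in order;
\item \textbf{Second-order optimal in rejection time:} it rejects after at most $L/I+C(L^{1/3}I^{-4/3}+I^{-3/2})$ pairs on average, and no test has a correction of smaller worst-case order when $\alpha$ is small and $L\ge I^{-1/2}$;
\item \textbf{Applicable at every order:} the same upper and lower bounds hold for $k$-th order SD, $2\le k\le\infty$, when the outcomes have a known lower bound.
\end{enumerate}
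At a fixed level and for weak signals, the term $I^{-3/2}$ dominates the first-order prediction $L/I$. We show that the exponent $3/2$ cannot be improved, and that the best test gains a factor $(\log(1/I))^{3+o(1)}$ over $I^{-3/2}$.

\emph{Outline.} Section~\ref{sec:background} gives background and related work. Section~\ref{sec:main} presents the e-process, the lower bounds and the extension to higher orders. Section~\ref{sec:weak} treats weak signals, and Section~\ref{sec:discussion} lists what remains open. The longer proofs are in the Appendix.

\section{Background and related work}\label{sec:background}

\subsection{Notation}

The pairs $(X_t,Y_t)\in\R^2$ are i.i.d.\ and generate the filtration $(\calF_t)$. One symbol denotes both the law of a pair and the law of the stream. We write $\Q f=\int f\,d\Q$, and $\Qn$ for the empirical law of the first $n$ pairs. The null $\calH_0$ consists of all laws with $F_X\le F_Y$ everywhere, and $\calH_1$ is its complement. The letters $c,C$ denote positive universal constants that may change between occurrences, and $a\asymp b$ means $cb\le a\le Cb$.

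\subsection{Preliminaries on e-processes and sequential tests}

An \emph{e-process} is a nonnegative adapted process with $\E_\P[E_\tau\ind\{\tau<\infty\}]\le1$ for all $\P\in\calH_0$ and all stopping times $\tau$. Every \emph{test supermartingale} (nonnegative, starting at one, and a supermartingale under each null law) is an e-process. A \emph{level-$\alpha$ test} is a stopping time with $\P(\tau<\infty)\le\alpha$ for all $\P\in\calH_0$. By Ville's inequality, $\tau_\alpha=\inf\{t:E_t\ge1/\alpha\}$ is such a test.

Let $\Q$ be any law of the stream, possibly a mixture, under which $\tau$ is finite. Let $\KL_\tau(\Q\|\P)$ be the divergence on $\calF_\tau$. For $\P\in\calH_0$, the variational formula and data processing give
\begin{equation}\label{eq:info}
\E_\Q\log E_\tau\le \KL_\tau(\Q\|\P),\qquad\text{and}\qquad L\le\KL_\tau(\Q\|\P)\ \text{ if $\tau$ has level $\alpha$}.
\end{equation}
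For i.i.d.\ $\Q$ with $\E_\Q\tau<\infty$, Wald's identity gives $\KL_\tau(\Q\|\P)=\KL(\Q\|\P)\,\E_\Q\tau$. Data processing also gives, for any two laws and any event $F$,
\begin{equation}\label{eq:dp}
\KL(\Q\|\P)\ge\Q(F)\log(1/\P(F))-\log2 .
\end{equation}

\subsection{Related work}

Sequential tests of FSD go back to Darling and Robbins \cite{DR}; see also \cite{HR}, the betting framework of \cite{SR}, and the review in ACST.

The strongest general guarantees that we know of are first-order. Ram and Ramdas \cite{RRa} identify the optimal growth rate for an arbitrary null. They also construct a single e-process that attains $\inf_\P\KL(\Q\|\P)$ whenever this functional is weakly lower semicontinuous \cite[Theorem 7.2]{RRb}. This covers the FSD null on a compact interval. Ramdas \cite{Ra} and Degenne and Serr\'e \cite{DS} obtain the optimal expected stopping time up to a factor $1+o(1)$ as $\alpha\to0$, and \cite{Rb} gives first-order optimal two-sample tests. We therefore do not claim the attainability of the rate $I$ as new. Our contribution is the distribution-free remainder terms and the bounds that match them.

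The exponent $1/3$ is familiar from online isotonic regression \cite{KKM}. The closest result is that of Hore, Wang and Ramdas \cite{HWR}. They prove $O(t^{1/3})$ excess risk for the online Grenander estimator when the true density is monotone and bounded above and below, with a constant that depends on those bounds. In our problem the closest null law is unknown, the alternative obeys no shape constraint, and the payoffs can be arbitrarily close to zero.

Several of our tools are borrowed. Proposition~\ref{prop:gro} makes explicit, for SD, the numeraire and the reverse information projection of \cite{GHK,LRR}. Betting with an empirical optimizer is standard \cite{WR}. The bounded transform in Appendix~\ref{app:upper} is van de Geer's device for convex models \cite{vdG}. The lower bounds use the redundancy--information identity \cite{YB} and moment matching \cite{LNS,CL}; the latter was applied to Gaussian orthant nulls in \cite{BCG}. Unbiased estimates of Chebyshev polynomials were used for support size estimation in \cite{WY}.

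\section{Log-optimal SD testing via e-processes}\label{sec:main}

\subsection{The GRO e-variable for the global null}

Let $\calU$ be the set of nondecreasing functions $u:\R\to[0,1]$, and put
\[
S_u=1+u(Y)-u(X)\in[0,2],\qquad g(u)=\E_\Q\log S_u .
\]
Each $S_u$ has mean at most one under $\calH_0$. A mixture of the threshold bets of ACST, with weights $\psi$ and stakes $\lambda(z)$, is $S_u$ for $u=\int\lambda(z)u_z\,d\psi(z)$, where $u_z=\ind\{\cdot>z\}$. We optimize over $u$ jointly.

\begin{proposition}[GRO e-variable for $\calH_0$]\label{prop:gro}
For every $\Q$, the function $g$ has a maximizer $u^\star\in\calU$. The variable $S^\star=S_{u^\star}$ is positive $\Q$-a.s.\ and satisfies
\begin{equation}\label{eq:num}
\E_\Q[S_u/S^\star]\le1\qquad\text{for all }u\in\calU .
\end{equation}
Moreover $g(u^\star)=I(\Q)$, and $I(\Q)>0$ if and only if $\Q\in\calH_1$.
\end{proposition}

\begin{proof}
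Helly's selection theorem and Fatou's lemma give a maximizer. Since $g(u^\star)\ge g(0)=0$, we have $S^\star>0$ a.s. As $\epsilon\downarrow0$, the variable $\epsilon^{-1}\log(1+\epsilon(S_u/S^\star-1))$ increases to $S_u/S^\star-1$. Its mean is nonpositive because $\calU$ is convex, so monotone convergence gives \eqref{eq:num}.

By \eqref{eq:info}, $g(u^\star)\le I(\Q)$. For the converse, let $d\P^\star=d\Q/S^\star$. By \eqref{eq:num}, $\P^\star$ has mass $1-\beta$ for some $\beta\ge0$, and
\[
d(z):=\int(u_z(y)-u_z(x))\,d\P^\star\le\beta .
\]
If $\beta=0$, take $\P=\P^\star$. Otherwise, since $d(z)\to0$ as $|z|\to\infty$, choose $0<r_1<r_2<\dots$ tending to infinity with $d(z)\le2^{-j}\beta$ for $|z|\ge r_j$. Let $Z=r_j$ with probability $2^{-j}$. Then $\beta\Pr(Z>|z|)\ge d(z)$ for all $z$, so $\P=\P^\star+\beta\,\mathrm{Law}(Z,-Z)$ lies in $\calH_0$. In both cases $d\Q/d\P\le S^\star$, whence $I(\Q)\le g(u^\star)$. Finally, if $F_X(z)>F_Y(z)$, then $g(\lambda u_z)>0$ for small $\lambda>0$.
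\end{proof}

The following family shows why joint optimization matters. It also supplies all our lower bounds.

\begin{example}[Threshold-wise bets can be far from optimal]\label{ex:edges}
Take $2m$ distinct points forming \emph{edges} $x_j<y_j$, $j\le m$, and let $\theta\in[-1,1]^m$. Under $\Q_\theta$, an index $j$ is drawn uniformly. Then $(X,Y)$ equals $(x_j,y_j)$ with probability $(1+\theta_j)/2$, and $(y_j,x_j)$ otherwise. Note that $\Q_0\in\calH_0$. Let
\[
\phi(\theta)=\tfrac{1+\theta}{2}\log(1+\theta)+\tfrac{1-\theta}{2}\log(1-\theta)\in[\theta^2/2,\theta^2].
\]
If some $u\in\calU$ has $u(y_j)-u(x_j)=\theta_j$ for all $j$, then $S_u=d\Q_\theta/d\Q_0$, and so
\begin{equation}\label{eq:edges}
I(\Q_\theta)=\KL(\Q_\theta\|\Q_0)=\frac1m\sum_j\phi(\theta_j).
\end{equation}

Now take $x_j=2j$, $y_j=2j+1$ and $\theta_j=1/m$, so that $I\ge1/(2m^2)$. The difference $F_X-F_Y$ is $m^{-2}$ on each $[x_j,y_j)$ and zero elsewhere. The plug-in GRO stakes of ACST are at most $1/m+o(1)$, uniformly in $z$, almost surely. For any predictable weights, their payoff $S_t$ thus satisfies $\E[S_t-1\mid\calF_{t-1}]\le m^{-3}+o(1)$. Since $\log S_t\le S_t-1$, the martingale strong law bounds their growth rate by $m^{-3}\le 2I/m$.
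\end{example}

\subsection{The plug-in e-process and its guarantees}

Let $\hat u_0=0$. For $n\ge1$, let $\hat u_n$ be a measurable maximizer of $\Qn\log S_u$ over $\calU$. Define
\begin{equation}\label{eq:plugin}
\tilde u_t=\Bigl(1-\frac1t\Bigr)\hat u_{t-1},\qquad E_t=\prod_{i=1}^t\bigl(1+\tilde u_i(Y_i)-\tilde u_i(X_i)\bigr).
\end{equation}
Finding $\hat u_n$ is a concave maximization in at most $2n$ variables under linear constraints. It depends only on the ordering of the observations. The solution can be extended to a left-continuous step function, so \eqref{eq:plugin} is a strategy in the betting game of ACST. We compare it with the oracle wealth $E_t^\star=\prod_{i\le t}S^\star(X_i,Y_i)$.

\begin{theorem}[Log-optimal e-process with distribution-free regret]\label{thm:main}
The process \eqref{eq:plugin} is a test supermartingale for $\calH_0$. There is a universal constant $C$ such that the following hold for every law $\Q$ on $\R^2$, with $I=I(\Q)$.
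\begin{enumerate}[(a)]
\item For every stopping time $\tau\ge1$ with finite mean,
\[
I\,\E_\Q\tau-C(\E_\Q\tau)^{1/3}\le\E_\Q\log E_\tau\le I\,\E_\Q\tau .
\]
\item Almost surely, $\limsup_t t^{-1/3}|\log E_t-\log E_t^\star|\le C$. In particular, $t^{-1}\log E_t\to I$.
\item If $\Q\in\calH_1$, then for every $\alpha\in(0,1)$,
\[
\frac LI\le\E_\Q\tau_\alpha\le\frac LI+C\Bigl(\frac{L^{1/3}}{I^{4/3}}+\frac1{I^{3/2}}\Bigr).
\]
\end{enumerate}
\end{theorem}

The proof rests on two observations. First, errors in $u$ should be measured under the sub-probability $d\Q/S^\star$, for which monotone functions have universally bounded entropy. Second, the event that a payoff is dangerously small is essentially a quadrant, and probabilities of quadrants can be learned at a nearly parametric rate. This is what removes the need for a lower bound on the payoffs, at no logarithmic cost.

\subsection{Matching lower bounds}

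Define the minimax expected rejection time at separation $\kappa$ by
\[
\calT(\kappa,\alpha)=\inf_{\tau\text{ of level }\alpha}\ \sup_{\Q:\,I(\Q)\ge\kappa}\E_\Q\tau .
\]
The bounds below apply to all e-processes and tests, including those that know $\kappa$ and $t$.

\begin{theorem}[The remainder terms are unavoidable]\label{thm:lower}
There are universal constants $c,\alpha_0>0$ such that the following hold for every $\kappa\in(0,1/8)$.
\begin{enumerate}[(a)]
\item If $\min\{t\kappa,t^{1/3}\}\ge64$, then every e-process $(E'_t)$ satisfies
\[
\inf_{\Q:\,I(\Q)\ge\kappa}\E_\Q\log E'_t\le t\kappa-c\min\{t\kappa,t^{1/3}\}.
\]
\item If $\alpha\le\alpha_0$, then $\calT(\kappa,\alpha)\ge\bigl(L+c\min\{L,(L/\kappa)^{1/3}\}\bigr)/\kappa$.
\item If $\alpha\le1/4$ and $L\le\kappa^{-1/2}$, then $\calT(\kappa,\alpha)\ge c\,\kappa^{-3/2}\big/\log^3\bigl(e/(L\sqrt\kappa)\bigr)$.
\end{enumerate}
\end{theorem}

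\begin{corollary}[Minimax regret and minimax delay]\label{cor:minimax}
For $t\ge64^3$,
\[
\inf_{E'}\sup_\Q\bigl\{tI(\Q)-\E_\Q\log E'_t\bigr\}\asymp t^{1/3}.
\]
For $\kappa<1/8$, $\alpha\le\alpha_0$ and $L\ge\kappa^{-1/2}$,
\[
\calT(\kappa,\alpha)-L/\kappa\asymp L^{1/3}\kappa^{-4/3}.
\]
The single process \eqref{eq:plugin} attains both orders.
\end{corollary}

\begin{proof}
For the first claim, use Theorem~\ref{thm:main}(a) and Theorem~\ref{thm:lower}(a) with $\kappa=1/10$. For the second, $L\ge\kappa^{-1/2}$ implies $\kappa^{-1/2}\le(L/\kappa)^{1/3}\le L$. Now use Theorem~\ref{thm:main}(c) and Theorem~\ref{thm:lower}(b).
\end{proof}

\subsection{Testing higher-order SD}

As in ACST, assume that the outcomes have a known lower bound, which we take to be zero. For $z\in(0,\infty)$, define the generators
\[
u_z^{[k]}(x)=1-(1-x/z)_+^{k-1}\quad(2\le k<\infty),\qquad u_z^{[\infty]}(x)=1-e^{-x/z}.
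\]
The $k$-th order null $\calH_0^{[k]}$ consists of the laws on $[0,\infty)^2$ with $\E u_z^{[k]}(Y)\le\E u_z^{[k]}(X)$ for all $z$. Add the pointwise limits $u_0^{[k]}=\ind\{\cdot>0\}$ and $u_\infty^{[k]}=0$. Let $\calU_k$ be the set of mixtures $\int u_z^{[k]}d\psi(z)$, where $\psi$ is a probability measure on $[0,\infty]$.

\begin{theorem}[The same rates at every order]\label{thm:higher}
Let $2\le k\le\infty$. Replace $(\calU,\calH_0)$ by $(\calU_k,\calH_0^{[k]})$ throughout, and consider laws on $[0,\infty)^2$. Then Proposition~\ref{prop:gro}, Theorems~\ref{thm:main} and~\ref{thm:lower}, and Corollary~\ref{cor:minimax} remain true, with constants that do not depend on $k$.
\end{theorem}

Smoother utilities therefore do not reduce the worst-case cost. The reason is that on widely separated scales every generator looks like a threshold.

\section{Weak signals: the time needed to detect an upside}\label{sec:weak}

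We return to FSD. For fixed $\alpha$ and $\kappa\to0$, Theorems~\ref{thm:main}(c) and~\ref{thm:lower}(c) differ by a factor $\log^3(1/\kappa)$. The next result shows that the lower bound has the correct power of the logarithm.

\begin{theorem}[Minimax rejection time at a fixed level]\label{thm:weak}
For each $\alpha\le1/4$ there are a level-$\alpha$ test $\tau$ and a number $\kappa_\alpha>0$ such that, for all $\kappa\le\kappa_\alpha$,
\[
\frac{c\,\kappa^{-3/2}}{\log^3(1/\kappa)}\le\calT(\kappa,\alpha)\le\sup_{\Q:\,I(\Q)\ge\kappa}\E_\Q\tau\le\frac{C\,\kappa^{-3/2}\,(\log\log(1/\kappa))^4}{\log^3(1/\kappa)} .
\]
\end{theorem}

The hard alternatives violate dominance at many thresholds, each by much less than the noise level. The test uses one batch of data to select weakly correlated thresholds. It uses a second batch to estimate a polynomial in $F_X-F_Y$ at each of them. The polynomial is bounded where dominance holds and grows steeply where it fails.

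\section{Discussion}\label{sec:discussion}

Fitting the utility function jointly turns the qualitative guarantee of ACST into sharp rates for regret and for rejection time, at every order of dominance. Some gaps remain. A factor $(\log\log(1/\kappa))^4$ separates the bounds of Theorem~\ref{thm:weak}, which we prove only for FSD. In the rest of the range $\log4\le L\le\kappa^{-1/2}$, and at higher orders, our bounds on $\calT$ agree only up to the factor $\log^3(e/(L\sqrt\kappa))$. We have not optimized the constants or run simulations, and the test of Theorem~\ref{thm:weak} is meant as a theoretical benchmark. Finally, our lower bounds use dependent pairs, and they leave open the corresponding rates for independent streams.

\appendix
\section{Omitted proofs}

\subsection{Two empirical process inequalities}

We use two standard results, omitting the usual measurability qualifications for suprema.

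\emph{Bracketing} (\cite[Lemma 3.4.2]{vdVW} combined with Bousquet's inequality \cite{Bou}). Consider a class of $[-1,1]$-valued functions with $\Q f^2\le\sigma^2\le4$ and with $L_2(\Q)$ bracketing entropy at most $C/\epsilon$ at every scale $\epsilon$. With probability at least $1-e^{-x}$,
\begin{equation}\label{eq:brack}
\sup_f(\Q-\Qn)f\le C\Bigl(\sqrt{\frac\sigma n}+\frac1{n\sigma}+\sigma\sqrt{\frac xn}+\frac xn\Bigr).
\end{equation}
Monotone functions $\R\to[0,1]$ satisfy this entropy bound under every probability measure, and hence every sub-probability measure, with a universal constant \cite[Theorem 2.7.5]{vdVW}.

\emph{Relative deviations} (Vapnik--Chervonenkis; see \cite[Theorem 5.1]{BBL}). For an i.i.d.\ sample in $\R^d$ with $d\le3$, with probability at least $1-n^{-3}$, all products of intervals $A$ satisfy
\begin{equation}\label{eq:vc}
|\Qn(A)-\Q(A)|\le\sqrt{\eta\,\Q(A)}+\eta,\qquad\eta=C\log(2n)/n .
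\end{equation}
This implies $\Q(A)\le2\Qn(A)+3\eta$ and $\Qn(A)\le\frac32\Q(A)+\frac32\eta$.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:upper}

The supermartingale property holds because $\tilde u_t\in\calU$ is predictable. Let $d_t=I-g(\tilde u_t)$. Since $S_{\tilde u_t}\ge1/t$, we have $0\le d_t\le\log(2t)$.

\begin{lemma}\label{lem:onestep}
For all $\Q$ and $n\ge1$, we have $d_{n+1}\le Cn^{-2/3}$ with probability at least $1-Cn^{-3}$.
\end{lemma}

\begin{proof}
Let $\ell_u=(S^\star-S_u)/(S^\star+S_u)\in(-1,1]$. Then
\begin{equation}\label{eq:ident}
\frac{S_u}{S^\star}=1-2\ell_u+\frac{2\ell_u^2}{1+\ell_u},\qquad\frac{S^\star}{S_u}=1+2\ell_u+\frac{2\ell_u^2}{1-\ell_u}.
\end{equation}
The first identity and \eqref{eq:num} give
\begin{equation}\label{eq:bern}
\Q\ell_u^2\le2\,\Q\ell_u\qquad\text{for all }u\in\calU .
\end{equation}
Write $\hat u=\hat u_n$, $\hat S=S_{\hat u}$, $\hat\ell=\ell_{\hat u}$ and $\hat h=\hat\ell^2/(1-\hat\ell)\ge0$. Applying \eqref{eq:num} to the law $\Qn$ gives $\Qn(S^\star/\hat S)\le1$. By the second identity,
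\begin{equation}\label{eq:kkt}
\Qn\hat h\le-\Qn\hat\ell .
\end{equation}

\textbf{Claim 1:} The class $\{\ell_u\}$ has $L_2(\Q)$ bracketing entropy at most $C/\epsilon$.

\emph{Proof:} We have $\ell_u=H(\sqrt{S_u/S^\star})$, where $H(r)=(1-r^2)/(1+r^2)$ is decreasing and $2$-Lipschitz on $[0,\infty)$. Also, $\sqrt{S_u}$ is the Euclidean norm of $(\sqrt{u(Y)},\sqrt{1-u(X)})$. Cover the monotone functions $\sqrt u$ and $\sqrt{1-u}$ by nonnegative $\epsilon$-brackets $[a_-,a_+]$ and $[b_-,b_+]$, under the $Y$- and $X$-marginals of the sub-probability $d\P^\star=d\Q/S^\star$. This takes at most $e^{C/\epsilon}$ pairs of brackets. Each pair yields a bracket for $\ell_u$ whose squared $L_2(\Q)$ size is at most
\[
4\int\bigl[(a_+-a_-)^2(y)+(b_+-b_-)^2(x)\bigr]\,d\P^\star\le8\epsilon^2 .
\]

\textbf{Claim 2:} With probability at least $1-Cn^{-3}$, both $\Q\hat\ell$ and $\Qn\hat h$ are at most $Cn^{-2/3}$.

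\emph{Proof:} Let $r_j=2^jAn^{-2/3}$ for $j\ge0$, with $A$ a large universal constant. We may assume $r_0\le1$, since otherwise $n$ is bounded. For $r_j\le2$, apply \eqref{eq:brack} to $\{\ell_u:\Q\ell_u\le r_j\}$, with $x=cnr_j$ and with $\sigma^2=2r_j$, as \eqref{eq:bern} allows. The resulting bound is at most $Cr_j(A^{-3/4}+A^{-3/2}+\sqrt c+c)$. This is at most $r_j/4$ when $A$ is large and $c$ is small. A union bound shows that, outside an event of probability $\sum_je^{-cnr_j}\le Cn^{-3}$,
\[
(\Q-\Qn)\ell_u\le\tfrac12\Q\ell_u+r_0/4\qquad\text{for all }u .
\]
With \eqref{eq:kkt}, this gives $\frac12\Q\hat\ell+\Qn\hat h\le r_0/4$. Both terms are nonnegative, which proves the claim.

\textbf{Claim 3:} Let $\gamma=1/(n+1)$ and $\bar S=\max(\hat S,\gamma)$. With probability at least $1-n^{-3}$,
\[
\Q\log_+\frac{S^\star}{4\bar S}\le6\,\Qn\hat h+\frac{C\log^2(2n)}{n}.
\]

\emph{Proof:} For $s>0$, the set $A_s=\{\hat u(Y)\le s,\ 1-\hat u(X)\le s,\ S^\star\ge4s\}$ is a product of intervals in the coordinates $(X,Y,S^\star)$. It satisfies
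\[
\{\hat S\le s\le S^\star/4\}\subseteq A_s\subseteq\{\hat S/2\le s\le S^\star/4\}.
\]
Hence, by \eqref{eq:vc} and $S^\star\le2$,
\[
\Q\log_+\frac{S^\star}{4\bar S}\le\int_\gamma^{1/2}\Q(A_s)\frac{ds}s\le\int_\gamma^{1/2}\bigl(2\Qn(A_s)+3\eta\bigr)\frac{ds}s\le2\,\Qn\log_+\frac{S^\star}{2\hat S}+3\eta\log\frac1\gamma .
\]
Put $\rho=S^\star/\hat S$. Then $\hat h=(\rho-1)^2/(2(\rho+1))$. For $\rho\ge2$ this is at least $(\rho-1)/6\ge\frac13\log(\rho/2)$, and the claim follows.

To conclude, note that $\log\min(\rho,4)\le2\hat\ell+5\hat\ell^2$. For $\rho\le4$, that is $\hat\ell\le3/5$, this follows from $\log\rho\le\rho-1$ and \eqref{eq:ident}. For $\rho>4$ the right side exceeds $3$. Since $S_{\tilde u_{n+1}}\ge(1-\gamma)\bar S$, we obtain from \eqref{eq:bern} that
\[
d_{n+1}\le2\gamma+\Q\log\min(\rho,4)+\Q\log_+\frac{S^\star}{4\bar S}\le2\gamma+12\,\Q\hat\ell+\Q\log_+\frac{S^\star}{4\bar S}.
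\]
Claims 2 and 3 finish the proof.
\end{proof}

By Lemma~\ref{lem:onestep} and $d_t\le\log(2t)$, there is a random variable $\xi\ge0$ with $\E\xi\le C$ such that
\begin{equation}\label{eq:dsum}
d_t\le Ct^{-2/3}+\xi_t\quad\text{for all }t,\qquad\text{where }\xi_t\ge0\text{ and }\sum_t\xi_t=\xi .
\end{equation}

\emph{Part (a).} Write $S_t=E_t/E_{t-1}$. Tonelli's theorem, applied to the nonnegative terms $\ind\{t\le\tau\}\log(2/S_t)$, gives $\E\log E_\tau=I\,\E\tau-\E\sum_{t\le\tau}d_t$. By \eqref{eq:dsum} and Jensen's inequality, the last term lies in $[0,C(\E\tau)^{1/3}]$.

\emph{Part (b).} Let $\zeta_t=\log(S^\star(X_t,Y_t)/S_t)\le\log(2t)$. Its conditional mean is $d_t$, and $\E[e^{-\zeta_t}\mid\calF_{t-1}]\le1$ by \eqref{eq:num}. For $B\ge0$ and $\zeta\le B$ we have the elementary inequality $\zeta^2\le(2+B)(e^{-\zeta}-1+\zeta)$. Hence $\E[\zeta_t^2\mid\calF_{t-1}]\le(2+\log2t)\,d_t$, and \eqref{eq:dsum} gives $\sum_tt^{-2/3}\E\zeta_t^2<\infty$. By the martingale strong law, $\sum_{i\le t}(\zeta_i-d_i)=o(t^{1/3})$ a.s. Also $0\le\sum_{i\le t}d_i\le Ct^{1/3}+\xi$. This proves the first assertion, and the strong law for $\log E^\star_t$ gives the second.

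\emph{Part (c).} The lower bound follows from \eqref{eq:info}. For $N\ge1$, let $x=\E\min(\tau_\alpha,N)\ge1$. The stopped log-wealth is at most $L+\log2$, so part (a) gives $Ix\le L+Cx^{1/3}$. Hence $x\le\max\{2L/I,(2C/I)^{3/2}\}$. Substitute this into the term $Cx^{1/3}$ and let $N\to\infty$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Parts (a) and (b) use overlapping edges. The overlap lets each $\theta_j$ be of order $\sqrt\kappa$ while $u$ stays in $[0,1]$.

\begin{lemma}\label{lem:cube}
Let $\kappa<1/8$ and $\Psi=\min\{n\kappa,n^{1/3}\}\ge64$. There are $\Q_0\in\calH_0$ and finitely many finitely supported laws $\Q_\omega$ with $I(\Q_\omega)=\KL(\Q_\omega\|\Q_0)=\kappa$ that have the following property. Let $\bar\Q$ be the uniform mixture of their stream laws. If a stopping time satisfies $\E_{\bar\Q}\tau<\infty$ and $\bar\Q(\tau\ge n)\ge1/2$, then
\[
\KL_\tau(\bar\Q\|\Q_0)\le\kappa\,\E_{\bar\Q}\tau-c\Psi .
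\]
\end{lemma}

\begin{proof}
Choose $\vartheta\in(0,1/2)$ with $\phi(\vartheta)=\kappa$, so that $\vartheta^2\ge\kappa$. Let $m$ be the largest even integer not exceeding $\Psi/32$, and let $h=\min\{\vartheta,1/(12m)\}$. Then $m\ge\Psi/64$ and $nh^2\ge32m$.

Let $s\ge0$ be the largest integer for which $w=\vartheta/(s+\frac12)$ is at least $2h$. Then $w\le6h$. Put $x_j=(j-1)w$ and $y_j=x_j+\vartheta$ for $j\le m$. The points $y_j$ are midpoints of distinct cells of the grid $w\mathbb Z$. Whenever $|\theta_j-\vartheta|\le h$ for all $j$, the assignment $u(x_j)=x_j$, $u(y_j)=x_j+\theta_j$ is therefore nondecreasing. Its values lie in $[0,mw+\vartheta]\subseteq[0,1]$, so \eqref{eq:edges} applies.

Let $\theta^-=\vartheta-h$. By convexity of $\phi$, there is $\theta^+\in[\vartheta,\vartheta+h]$ with $\phi(\theta^-)+\phi(\theta^+)=2\kappa$. For $\omega\in\{\pm1\}^{m/2}$, set $(\theta_{2i-1},\theta_{2i})$ equal to $(\theta^+,\theta^-)$ if $\omega_i=1$, and to $(\theta^-,\theta^+)$ otherwise. This defines $\Q_\omega$, and \eqref{eq:edges} equals $\kappa$.

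Draw $\omega$ uniformly, and write $\mathrm{MI}$ for mutual information. By Wald's identity,
\[
\KL_\tau(\bar\Q\|\Q_0)=\kappa\,\E_{\bar\Q}\tau-\mathrm{MI}(\omega;\calF_\tau).
\]
By independence of the $\omega_i$ and Pinsker's inequality, $\mathrm{MI}(\omega;\calF_\tau)\ge\frac12\sum_i(\E\,\omega_iV_i)^2$ for any $\calF_\tau$-measurable variables $V_i\in[-1,1]$.

Give an observation the score $\mathrm{sign}(Y-X)$ on edge $2i-1$, the opposite score on edge $2i$, and zero elsewhere. Given $\omega$, the score has mean $\omega_i(\theta^+-\theta^-)/m$ and second moment $2/m$. Let $N_i$ be the sum of the first $n$ scores. Since $\theta^+-\theta^-\ge h$, Chebyshev's inequality gives
\[
\Pr(\omega_iN_i\le0)\le2m/(nh^2)\le1/16 .
\]
For $V_i=\mathrm{sign}(N_i)\ind\{\tau\ge n\}$ we get $\E\,\omega_iV_i\ge\frac12-\frac2{16}=\frac38$. Thus $\mathrm{MI}(\omega;\calF_\tau)\ge m/30$.
\end{proof}

\emph{Part (a).} Take $\tau=n=t$ in Lemma~\ref{lem:cube} and use \eqref{eq:info}.

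\emph{Part (b).} Take $n=\lfloor L/(4\kappa)\rfloor$. For small $\alpha_0$ we have $\Psi\ge64$ and $\Psi\asymp\min\{L,(L/\kappa)^{1/3}\}$. Let $\tau$ have level $\alpha$; we may assume $\E_{\bar\Q}\tau<\infty$. By \eqref{eq:dp}, $\Q_\omega(\tau\le n)\le(n\kappa+\log2)/L\le1/2$. Lemma~\ref{lem:cube} and \eqref{eq:info} now give $L\le\kappa\,\E_{\bar\Q}\tau-c\Psi$.

\emph{Part (c).} Let $m=\lfloor(11\kappa)^{-1/2}\rfloor$. We may assume that $m$ exceeds a universal constant, since otherwise $\tau\ge1$ suffices. Use the disjoint edges $x_j=2j$, $y_j=2j+1$. If all $\theta_j\le0$, then $\Q_\theta\in\calH_0$. If at least $m/5$ coordinates equal $1/m$, then a utility with jumps $1/m$ on those edges gives
\[
I(\Q_\theta)\ge\phi(1/m)/5\ge1/(10m^2)>\kappa .
\]

Let $K$ be the least positive integer with $4^K\ge20m/L$. Then $K\le C\log(e/(L\sqrt\kappa))$ and $b:=K^2/m\le1$. Take the nodes $a_i=b(\cos(i\pi/K)-1)/2\in[-b,0]$ for $0\le i\le K$. Let $l_i$ be the value at $1/m$ of the $i$-th Lagrange basis polynomial. Then $\sum_il_i=1$, $l_0\ge1$, and $l_i$ has sign $(-1)^i$. Let $T_K$ be the Chebyshev polynomial of degree $K$. Interpolating $T_K(1+2x/b)$ gives
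\[
\sum_i|l_i|=T_K(1+2/K^2)\le\cosh2<4 .
\]
Hence $W=\sum_il_i^+\le5/2$. The probability measures
\[
\nu_0=\frac1W\sum_il_i^+\delta_{a_i},\qquad\nu_1=\frac1W\Bigl(\delta_{1/m}+\sum_il_i^-\delta_{a_i}\Bigr)
\]
live on $[-b,b]$ and have the same first $K$ moments. Moreover $\nu_0(\{0\})\ge2/5$ and $\nu_1(\{1/m\})\ge2/5$.

Let $n=\lfloor m^3/(4eK^3)\rfloor$. For $i=0,1$, let $\bar\Q_i$ be the law of $n$ observations when the $\theta_j$ are i.i.d.\ from $\nu_i$. The edge labels have the same law in both cases. Given the labels, different edges are independent. On an edge seen $N$ times, the orientations $\sigma\in\{\pm1\}^N$ have density $f_i(\sigma)=\int\prod_r(1+\theta\sigma_r)\,d\nu_i(\theta)$ with respect to the uniform law, and $f_0\ge2/5$. By Parseval's identity,
\[
\KL(f_1\|f_0)\le\tfrac52\|f_1-f_0\|_2^2\le10\sum_{r>K}\binom Nrb^{2r}.
\]
Now $\E\binom Nr\le(n/m)^r/r!$ and $nb^2/m\le K/(4e)$. So the $r$-th term of the sum has mean at most $4^{-r}$. Summing over edges,
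\[
\KL(\bar\Q_1\|\bar\Q_0)\le\tfrac{10}3m4^{-K}\le L/5 .
\]

Suppose that a level-$\alpha$ test had $\E_\Q\tau\le n/10$ whenever $I(\Q)\ge\kappa$. For large $m$, with probability at least $0.9$ under $\nu_1^{\otimes m}$, at least $m/5$ coordinates equal $1/m$. Markov's inequality then gives $\bar\Q_1(\tau\le n)\ge0.81$, while $\bar\Q_0(\tau\le n)\le\alpha$. By \eqref{eq:dp} and $L\ge\log4$, the divergence is at least $0.31L$, a contradiction. Hence $\calT(\kappa,\alpha)\ge n/10$. \qed

\subsection{Proof of Theorem~\ref{thm:higher}}

We drop the superscript $[k]$. For each $x$, the map $z\mapsto u_z(x)$ is continuous on the compact space $[0,\infty]$. So $\calU_k$ is a convex, pointwise sequentially compact set of nondecreasing $[0,1]$-valued functions, and it contains $0$. A measurable choice of $\hat u_n$ exists by the measurable maximum theorem. The proofs of \eqref{eq:num} and of Theorem~\ref{thm:main} use nothing else about the class, apart from the identity $g(u^\star)=I(\Q)$.

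To prove that identity, define $\P^\star$, $\beta$ and $d(z)$ as in Proposition~\ref{prop:gro}, now for $z>0$. Again $d\le\beta$, and $d(z)\to0$ as $z\to\infty$. So there is $Z>0$ with $\beta\Pr(Z>z)\ge d(z)$ for all $z$. Given $\epsilon\in(0,1)$, choose $B$ with $u_1(B)\ge1-\epsilon$. Since $u_z(x)=u_1(x/z)$ and $u_z(0)=0$, the measure $(1-\epsilon)\P^\star+\beta\,\mathrm{Law}(BZ,0)$ satisfies all the null constraints. It has mass at most one. Normalizing it gives $\P\in\calH_0^{[k]}$ with $\KL(\Q\|\P)\le g(u^\star)-\log(1-\epsilon)$. Let $\epsilon\to0$.

Each construction in Appendix~\ref{app:lower} uses finitely many laws on a common finite set of outcomes. Relabel these outcomes, in increasing order, as $R,R^2,R^3,\dots$. This preserves divergences, and FSD null laws become members of $\calH_0^{[k]}$. For $z=R^{i+1/2}$, we have $u_z(R^j)\to\ind\{j>i\}$ as $R\to\infty$. On the support, every $u\in\calU$ is thus, up to an additive constant, a limit of members of $\calU_k$. The $k$-th order value of $I$ therefore converges to its FSD value, for each of the finitely many laws.

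In part (c), the alternatives have $I>\kappa$ strictly, so the proof applies for large $R$. For parts (a) and (b), run the construction with $\kappa'\in(\kappa,1/8)$, take $R$ large, and let $\kappa'\downarrow\kappa$. \qed

\subsection{Proof of Theorem~\ref{thm:weak}}

The lower bound is Theorem~\ref{thm:lower}(c). The upper bound follows from a fixed-sample result.

\begin{lemma}\label{lem:fixed}
There is a universal constant $C_2$ such that the following holds for all large $m$. Put $\Lambda=\log m$ and $n=\lceil C_2m^3(\log\Lambda)^4/\Lambda^3\rceil$. There is a test based on $2n$ pairs whose error probability is at most $m^{-1/10}$, both on $\calH_0$ and on $\{\Q:I(\Q)\ge m^{-2}\}$.
\end{lemma}

To deduce the theorem, run these tests one after another on fresh data, with $m=2^j$ for $j\ge j_0$, and stop at the first rejection. Choose $j_0$ so large that $\sum_{j\ge j_0}2^{-j/10}\le\min(\alpha,1/20)$ and that consecutive sample sizes $n_j$ have ratios in $[2,10]$. The procedure has level $\alpha$. Let $I(\Q)\ge\kappa$, and let $j^*\ge j_0$ be minimal with $4^{-j^*}\le\kappa$. Every stage from $j^*$ on rejects with probability at least $19/20$. Hence $\E_\Q\tau\le4n_{j^*}+2n_{j^*}\sum_{i\ge1}2^{-i}=6n_{j^*}$, which is the stated bound.

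\begin{proof}[Proof of Lemma~\ref{lem:fixed}]
Put $M=\lceil m\Lambda^5\rceil$, $K=\lfloor\Lambda/40\rfloor$ and $\eta=C_1\Lambda/n$. Then $\eta=o(\Lambda^4m^{-3})$. All asymptotics are as $m\to\infty$, uniformly in $\Q$. By \eqref{eq:vc}, we can fix a universal $C_1\ge1$ such that, with probability at least $1-n^{-3}$, the first $n$ pairs satisfy
\begin{equation}\label{eq:good}
|(\Qn-\Q)(\ind_A\pm\ind_{A'})|\le\sqrt{\eta(\Q(A)+\Q(A'))}+\eta\quad\text{for all rectangles }A,A' .
\end{equation}
In the analysis we condition on a first sample that satisfies \eqref{eq:good}.

For an upper half-line $U$ (open or closed, possibly empty or all of $\R$), define
\[
D_U=\ind\{Y\in U\}-\ind\{X\in U\},\quad\delta(U)=\Q D_U,\quad v(U)=\Q|D_U|,\quad r(U)=\sqrt{\eta v(U)}+\eta .
\]
Hats denote the same quantities under $\Qn$. By \eqref{eq:good}, $|\hat\delta-\delta|\le r$ and $|\hat v-v|\le r$. It follows that $r\le3\hat r$ and $\hat r\le3r$. Let $\mu$ and $\hat\mu$ be the sums of the two marginals of $\Q$ and of $\Qn$. The test has three steps.
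\begin{enumerate}
\item Reject if $\hat\delta(U)>3\hat r(U)$ for some $U$.
\item Partition the half-lines into at most $3M$ cells $\calC_i=\{U:\lfloor M\hat\mu(U)\rfloor=i\}$. In each nonempty cell choose $U_i$ maximizing $\hat\delta$, and write $D_i,\delta_i,v_i,r_i$ for the quantities at $U_i$. Set
\begin{gather*}
J_0=\{i:\Lambda^{-5}\le m\hat v_i\le\Lambda^5,\ \hat\delta_i\ge-3\hat r_i\},\qquad N=\sum_{i\in J_0}|D_i|,\\
J=\{i\in J_0:\Qn(|D_i|N)\le m^{-1/4}\}.
\end{gather*}
\item Let $b_i=6\hat r_i$ and $f_i(x)=T_K(1+2x/b_i)$. Estimate $f_i(\delta_i)$ without bias from the second $n$ pairs, by replacing each power $x^j$ with the average product of $D_i$ over $j$ distinct observations. Call the estimate $\hat f_i$. Reject if $F=\sum_{i\in J}\hat f_i>4M$.
\end{enumerate}
Under the null, Step 1 does not reject. Under the alternative, a rejection in Step 1 is correct. So assume from now on that Step 1 does not reject. Then
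\begin{equation}\label{eq:screen}
\delta(U)\le10\,r(U)\ \text{ for all }U,\qquad|\delta_i|\le b_i\ \text{ and }\ v_i=(1+o(1))\hat v_i\ \text{ for }i\in J_0 .
\end{equation}
Let $R_i=\Q(|D_i|N)$ and $\hat R_i=\Qn(|D_i|N)$. Each $|D_iD_{i'}|$ is the indicator of two disjoint rectangles, and $M\eta=o(1/m)$. So \eqref{eq:good} gives
\begin{equation}\label{eq:rows}
R_i\le2\hat R_i+o(1/m),\qquad\hat R_i\le\tfrac32R_i+o(1/m).
\end{equation}

\textbf{Claim 1:} $\mathrm{Var}(F)\le\frac12m^{-1/10}M^2$.

\emph{Proof:} Expanding $f_i$ around $\delta_i$ gives $\hat f_i-f_i(\delta_i)=\sum_{j=1}^Kc_{ij}H_{ij}$. Here $c_{ij}=f_i^{(j)}(\delta_i)/j!$, and $H_{ij}$ is the average product of $D_i-\delta_i$ over $j$ distinct observations. Terms of different degrees are uncorrelated, and
\[
\E H_{ij}H_{i'j}=\binom nj^{-1}\mathrm{Cov}(D_i,D_{i'})^j .
\]
We have $|T_K|\le11^K$ on the complex disc of radius $5$ about the origin. Cauchy's estimate and \eqref{eq:screen} therefore give $|c_{ij}|\le11^Kb_i^{-j}$. Let $\rho_{ii'}=|\mathrm{Cov}(D_i,D_{i'})|/\sqrt{v_iv_{i'}}\le1$. Since $b_i^2\ge4\eta v_i$ and $\binom nj^{-1}\le(K/n)^j$,
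\[
|\mathrm{Cov}(\hat f_i,\hat f_{i'})|\le121^K\sum_{j\ge1}\Bigl(\frac{K\rho_{ii'}}{4n\eta}\Bigr)^j\le121^K\rho_{ii'} .
\]
Next, $|\mathrm{Cov}(D_i,D_{i'})|\le\Q|D_iD_{i'}|+v_iv_{i'}$. For $i\in J$, \eqref{eq:rows} then gives
\[
\sum_{i'\in J}\rho_{ii'}\le2m\Lambda^5\bigl(R_i+12M\Lambda^{10}m^{-2}\bigr)\le m^{3/4}\Lambda^6 .
\]
As $121^K\le m^{0.12}$, we obtain $\mathrm{Var}(F)/M^2\le3\Lambda m^{-0.13}$, which proves the claim.

Under the null, $\delta_i\in[-b_i,0]$ for $i\in J$. So $|f_i(\delta_i)|\le1$ and $\E F\le3M$. By Chebyshev's inequality, it now suffices to show that $\E F\ge5M$ when $I(\Q)\ge m^{-2}$. Fix such a $\Q$.

Let $\Delta^\star=S^\star-1$. Then $1/S^\star\ge1-\Delta^\star+(\Delta^\star)^2/2$, so \eqref{eq:num} with $u=0$ gives $\Q(\Delta^\star)^2\le2\,\Q\Delta^\star$. Also $\Q\Delta^\star\ge I(\Q)\ge m^{-2}$. Scaling $u^\star$ down yields $u\in\calU$ for which $\Delta=u(Y)-u(X)$ satisfies
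\[
\Q\Delta=m^{-2},\qquad\Q\Delta^2\le2m^{-2}.
\]
With $U^s=\{u>s\}$, we have $\Delta=\int_0^1D_{U^s}\,ds$ and $|\Delta|=\int_0^1|D_{U^s}|\,ds$. Define
\[
G=\Bigl\{s\in(0,1):\delta(U^s)\ge\frac{v(U^s)+1/m}{5m}\Bigr\},\qquad a_i=\mathrm{Leb}\{s\in G:U^s\in\calC_i\}.
\]

\textbf{Claim 2:} $\sum_ia_i\ge\Lambda^{-4}/2$ and $\sum_ia_i^2\le4\Lambda^4/m$.

\emph{Proof:} Since $\int_0^1v(U^s)\,ds=\Q|\Delta|\le\sqrt2/m$, we have $\int_G\delta(U^s)\,ds\ge1/(2m^2)$. For $s\in G$, the quantities at $U^s$ satisfy $\eta=o(\delta)$. So \eqref{eq:screen} gives $(v+1/m)/(5m)\le\delta\le20\sqrt{\eta v}$. This forces $(10^4m^4\eta)^{-1}\le v\le10^4m^2\eta$ and $\delta\le2000\,m\eta$. For large $m$, then,
\begin{equation}\label{eq:range}
\Lambda^{-4}\le m\,v(U^s)\le\Lambda^4,\qquad\delta(U^s)\le\Lambda^4m^{-2}\qquad(s\in G).
\end{equation}
The first assertion follows.

Let $B_i$ be the union of the members of $\calC_i$ minus their intersection. The $B_i$ are disjoint intervals with $\hat\mu(B_i)<1/M$. By \eqref{eq:good}, $\mu(B_i)\le3/M$. For $U,U'\in\calC_i$,
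\begin{equation}\label{eq:cell}
|D_U-D_{U'}|\le\ind\{X\in B_i\}+\ind\{Y\in B_i\}.
\end{equation}
If $s,s'\in G$ fall in the same cell, then $\Q|D_{U^s}D_{U^{s'}}|\ge v(U^s)-3/M\ge\Lambda^{-4}/(2m)$. Thus $2m^{-2}\ge\Q\Delta^2\ge\sum_ia_i^2\,\Lambda^{-4}/(2m)$, which is the second assertion.

\textbf{Claim 3:} If $C_2$ is large enough, then $a_i>0$ implies $i\in J_0$ and $f_i(\delta_i)\ge\Lambda^{18}/2$.

\emph{Proof:} Take $s\in G$ with $U^s\in\calC_i$. We have $\hat\delta(U_i)\ge\hat\delta(U^s)$, and the two half-lines differ by a subinterval of $B_i$. By \eqref{eq:good},
\[
\delta_i\ge\delta(U^s)-\sqrt{3\eta/M}-\eta=\delta(U^s)-o(m^{-2})\ge\tfrac12\delta(U^s)\ge\tfrac15\sqrt{v(U^s)/m^3}.
\]
By \eqref{eq:range} and \eqref{eq:cell}, $\hat v_i=(1+o(1))v(U^s)$. Also $\hat\delta_i\ge-r_i\ge-3\hat r_i$. Hence $i\in J_0$ and $b_i\le7\sqrt{\eta v(U^s)}$. It follows that
\[
1\ge\frac{\delta_i}{b_i}\ge\frac1{35\sqrt{m^3\eta}}\ge\frac{\sqrt{C_2/C_1}}{35}\cdot\frac{(\log\Lambda)^2}{\Lambda^2}.
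\]
For $x\in[0,1]$ we have $T_K(1+2x)\ge\frac12(1+2\sqrt x)^K\ge\frac12e^{K\sqrt x}$. Choose $C_2$ so that $K\sqrt{\delta_i/b_i}\ge18\log\Lambda$.

\textbf{Claim 4:} At least $m\Lambda^{-12}/64$ indices $i\in J$ have $a_i>0$.

\emph{Proof:} By \eqref{eq:screen}, $\Q N\le7\Lambda^{10}$. Since $N\le3M$, also $\Q N^2\le22\,m\Lambda^{15}$. Use \eqref{eq:cell}, the disjointness of the $B_i$, the Cauchy--Schwarz inequality and Claim 2 to get
\[
\sum_ia_iR_i\le\Q(|\Delta|N)+2\bigl(\max_ia_i\bigr)\Q N\le\Lambda^{13}m^{-1/2}.
\]
The cells with $R_i>m^{-1/4}/2$ therefore have total $a$-mass $o(\Lambda^{-4})$. The other cells with $a_i>0$ have total mass at least $\Lambda^{-4}/4$. They belong to $J$, by Claim 3 and \eqref{eq:rows}. By Cauchy--Schwarz and Claim 2, their number is at least $(\Lambda^{-4}/4)^2/(4\Lambda^4/m)$, as claimed.

Finally, $f_i(\delta_i)\ge-1$ for every $i\in J$, because $\delta_i\ge-b_i$. Claims 3 and 4 give $\E F\ge m\Lambda^6/128-3M\ge5M$ for large $m$. By Claim 1, each error probability is at most $n^{-3}+\frac12m^{-1/10}\le m^{-1/10}$.
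\end{proof}

\begin{thebibliography}{99}\small
\bibitem{ACST} S.~Arnold, Y.~J. Choe, M.~Scarsini and I.~Tsetlin (2026). Betting on bets: anytime-valid tests for stochastic dominance. arXiv:2604.21851.
\bibitem{BCG} G.~Blanchard, A.~Carpentier and M.~Gutzeit (2018). Minimax Euclidean separation rates for testing convex hypotheses in $\R^d$. \emph{Electron. J. Stat.} 12.
\bibitem{BBL} S.~Boucheron, O.~Bousquet and G.~Lugosi (2005). Theory of classification: a survey of some recent advances. \emph{ESAIM Probab. Stat.} 9.
\bibitem{Bou} O.~Bousquet (2002). A Bennett concentration inequality and its application to suprema of empirical processes. \emph{C. R. Math.} 334.
\bibitem{CL} T.~T. Cai and M.~G. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39.
\bibitem{DR} D.~A. Darling and H.~Robbins (1968). Some nonparametric sequential tests with power one. \emph{Proc. Natl. Acad. Sci.} 61.
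\bibitem{DS} R.~Degenne and G.~Serr\'e (2026). The optimal rates of sequential testing and bandit identification. arXiv:2612.05673.
\bibitem{GHK} P.~Gr\"unwald, R.~de Heide and W.~Koolen (2024). Safe testing. \emph{J. R. Stat. Soc. B} 86.
\bibitem{HWR} R.~Hore, R.~Wang and A.~Ramdas (2026). Online monotone density estimation and log-optimal calibration. arXiv:2602.08927.
\bibitem{HR} S.~R. Howard and A.~Ramdas (2022). Sequential estimation of quantiles with applications to A/B testing and best-arm identification. \emph{Bernoulli} 28.
\bibitem{KKM} W.~Kot{\l}owski, W.~M. Koolen and A.~Malek (2016). Online isotonic regression. \emph{COLT}.
\bibitem{LRR} M.~Larsson, A.~Ramdas and J.~Ruf (2025). The numeraire e-variable and reverse information projection. \emph{Ann. Statist.} 53.
\bibitem{LNS} O.~Lepski, A.~Nemirovski and V.~Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113.
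\bibitem{RRa} A.~Ram and A.~Ramdas (2026). The optimal betting wealth growth rate. arXiv:2604.25280.
\bibitem{RRb} A.~Ram and A.~Ramdas (2026). Power-one sequential tests for $\mathcal P$ against $\mathcal P^c$. arXiv:2604.03218.
\bibitem{Ra} A.~Ramdas (2026). A complete characterization of sequential testability and change detectability in i.i.d.\ models. arXiv:2609.05752.
\bibitem{Rb} A.~Ramdas (2026). Log-optimal two-sample testing by betting. arXiv:2611.19062.
\bibitem{SR} S.~Shekhar and A.~Ramdas (2024). Nonparametric two-sample testing by betting. \emph{IEEE Trans. Inform. Theory} 70.
\bibitem{vdG} S.~van de Geer (2000). \emph{Empirical Processes in M-Estimation}. Cambridge University Press.
\bibitem{vdVW} A.~W. van der Vaart and J.~A. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\bibitem{WR} I.~Waudby-Smith and A.~Ramdas (2024). Estimating means of bounded random variables by betting. \emph{J. R. Stat. Soc. B} 86.
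\bibitem{WY} Y.~Wu and P.~Yang (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Ann. Statist.} 47.
\bibitem{YB} Y.~Yang and A.~Barron (1999). Information-theoretic determination of minimax rates of convergence. \emph{Ann. Statist.} 27.
\end{thebibliography}

\end{document}
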